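# Context Packing Forces Bounded Hard-ALiBi Transformers to Length Generalize on Turing Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A model length generalizes if it solves problems longer than those it was trained on. Hou et al. observed this in Hard-ALiBi transformers trained on *Turing Programs*, scratchpads that recopy a tape with small edits, and proposed that it is possible for every algorithm. We prove a version of this proposal that makes no assumption about the training algorithm. It relies on one detail of their protocol: many short examples are packed into one context.

Suppose that a context holds $m$ examples and that the test problem follows a random prefix of such a context. Suppose also that the transformer has constant depth, local windows of size $O(\log m)$, and polylogarithmic norms, Lipschitz constants and number of heads. For every Turing Machine, we give a randomly tagged Turing Program over a fixed vocabulary whose training examples have $O(\log m)$ tokens. *Every* such transformer with held-out error at most $m^{-1/2}$ on these examples executes the machine correctly, with high probability, on *every* run of at most $\sqrt m/\mathrm{polylog}\,m$ tokens. For this format, the exponent $1/2$ is optimal from depth three on. A token-by-token guarantee holds for the untagged one-step task of Hou et al.

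## 1 Introduction

Transformers with a scratchpad can represent any algorithm [12]. Yet a model that is accurate on short instances may have learned a rule that works only on short instances. A hand-built model that extrapolates does not exclude this, because training may return different weights. When does accuracy on short instances *imply* accuracy on long ones?

Hou et al. [1] found a setting where extrapolation is common. They combine a tape-copying scratchpad with Hard-ALiBi [2], in which some heads see a short window and the others have no positional encoding. Their models extrapolate on arithmetic and on single steps of random Turing Machines, which leads them to ask whether transformers are universal learners. Their theorem concerns representation: it constructs one RASP program, for tapes without repeated $n$-grams.

We show that a third ingredient of their protocol, *context packing*, can make extrapolation unavoidable. Link two tokens of an instance if they are close together or if one is a random symbol that the other copies. Behind a long packed prefix, a bounded model can follow a few such links. A token that is many links away looks like the tokens of the other examples and receives almost no attention. Each prediction therefore depends on a small neighborhood, and the same neighborhoods occur in short instances.

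| Problem | Generalization | Result |
|---|---|---|
| One step, untagged, random tape | $O(\log m)\to\sqrt m/\mathrm{polylog}\,m$ | Each token has the error of its short counterpart, up to $o(1)$ |
| Whole run, tagged, any input | $O(\log m)\to\sqrt m/\mathrm{polylog}\,m$ | Every model with $\varepsilon\le m^{-1/2}$ succeeds with probability $1-o(1)$ |
| One step, tagged, any input | $O(\log m)\to\Theta(\sqrt m\log^3m)$ | Some model with $\varepsilon\le m^{-2}$ fails with probability $1-o(1)$ |

*Table 1: Training and test lengths in tokens, with $m$ examples per context and held-out error $\varepsilon$. Models have constant depth (at least 3 in the last row), logarithmic windows and a polylogarithmic bound $B$ (Definition 2.1). The test problem follows a random packed prefix.*

Our contributions are the following.

- In Section 3, we give a transfer theorem for bounded Hard-ALiBi transformers of any depth in packed contexts, and apply it to the one-step task of [1].
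- In Section 4, we add random tags to Turing Programs. The guarantee then extends to whole runs of any machine on worst-case inputs, with no condition on repeated $n$-grams.
- In Section 5, we show that the required error is attainable and that the square root cannot be improved for this format.

As in the experiments of [1], it is the *problem* that grows at test time. We make no claim about contexts much longer than the training context.

## Related work

**Guarantees for length generalization.** Huang et al. [4] prove eventual length generalization for an idealized learner. Izzo et al. [5] give quantitative bounds for one and two layers by simulating a long input with a short one. Their two-layer bound is exponential in the weight norms. Henry et al. [6] treat multi-layer models in fixed precision, and Yang et al. [7] show that no computable bound exists in general. Golowich et al. [8] analyze an abstraction of a sparse attention head. These works allow the context to grow, so our results do not subsume them. Packing lets us treat deep softmax models in exact arithmetic, with an error bound that is polynomial in the norms at each depth.

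**Transformers and Turing Machines.** The closest universal results use idealized learners in the style of [4]. Jiang et al. [10] need a custom relative positional encoding. Kraus et al. [11] prove a barrier for finite alphabets and avoid it with an unbounded alphabet of signpost tokens. Their barrier does not apply here, because our windows and norms grow with $m$. Huang et al. [9] analyze gradient descent for one-layer models on group state tracking. To our knowledge, no earlier result transfers accuracy from short to long instances for every Turing Machine and every bounded deep softmax model.

**Sources of the techniques.** Packing and index hints appear in [3]. Our tags adapt index hints and signposts, and the lookup in Appendix C adapts the $n$-gram head of [2]. Templates are a random version of Angluin's patterns [19]. Comparing structures by their neighborhoods goes back to Hanf [13], and Yehudai et al. [14] use it to study size generalization in graph networks. The difficulty of following long chains is studied in [15, 16]. Hahn [17] bounds the influence of a single token, but with a factor exponential in the attention scores, which gives nothing for heads sharp enough to retrieve. We avoid that factor with a logarithmic potential of the kind used in online learning [18].

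## 2 Setting

In this section, we define the data, the errors and the models. Throughout, $d\ge1$ is the depth, $M\ge1$ bounds the local windows, and the finite vocabulary contains a blank $\square$.

### 2.1 Length generalization

Let $X_1,\dots,X_m$ be i.i.d. training examples of at most $L$ tokens, where $m\ge3$ and $L\ge\max(dM,2)$. We separate them by $dM$ blanks and write

$$P_s=\square^{dM}X_1\square^{dM}X_2\cdots X_s\square^{dM}.$$

The training context is $P_m$, and attention is not masked between examples. A *random prefix* is $P=P_s$, with $s$ independent and uniform in $\{0,\dots,m-1\}$. We regard $s$ as part of $P$. Thus $P$ is what precedes a typical training example. At test time, we place a long problem after $P$.

### 2.2 Scratchpad

A *template* $\tau$ is a string of constant tokens and variables, split into a nonempty *prompt* and a *response*. An *instance* $Y$ replaces each variable by an independent uniform token from a fixed set. For example, $x_1x_2x_3\,|\,x_1x_2x_3$ is a template for copying.

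The training distribution is specified by a finite family $\mathcal F$ of templates. For each $\tau\in\mathcal F$, an example is drawn as an instance of $\tau$ with probability $p_\tau\ge p>0$. Any remaining probability may go to arbitrary other strings.

For a response position $i$, let $\pi_i$ be the law of $Y_i$ given $Y_{<i}$. It is uniform at the first occurrence of a variable and a point mass otherwise. Writing TV for total variation distance, define

$$\mathrm{err}_P(\tau,i)=\mathbb E_Y\,\mathrm{TV}\big(\text{model}(\cdot\mid PY_{<i}),\pi_i\big),$$

$$\varepsilon(P)=\sum_{\tau\in\mathcal F}p_\tau\sum_{i\in\text{response}}\mathrm{err}_P(\tau,i),\qquad \varepsilon=\mathbb E_P\,\varepsilon(P).$$

We call $\varepsilon$ the *held-out error*. It involves only short examples. By Pinsker's inequality, $\varepsilon^2$ is at most $L/2$ times the excess cross-entropy per example relative to the targets $\pi_i$.

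To test on $\tau$, we give the model $P$ and the prompt of an instance, and sample as many tokens as the response has. Let $\mathrm{fail}_P(\tau)$ be the total variation distance between the completed string and a true instance. It bounds the probability that the model makes any mistake.

### 2.3 Positional encodings

Hidden states lie in a subset $\mathcal H$ of a Euclidean space, and $h_i^0$ is the embedding of token $i$. A head in layer $\ell$ has maps $q,k,v$. At position $i$, it averages $v(h_j^{\ell-1})$ over the visible positions $j$, with weights proportional to $\exp\langle q(h_i^{\ell-1}),k(h_j^{\ell-1})\rangle$.

Hard-ALiBi has two kinds of heads. A *global* head sees all $j\le i$. A *local* head sees the positions $i-M'<j\le i$, for some $M'\le M$. From the head outputs, the layer computes

$$h_i^\ell=F_\ell(h_i^{\ell-1},o_{i,1},\dots,o_{i,H}),$$

and the next-token distribution is $f(h_i^d)$.

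**Definition 2.1.** For $B\ge1$, the transformer is *$B$-bounded* if:

1. each layer has at most $B$ heads;
2. every $q,k,v$ is $B$-Lipschitz and takes values of norm at most $B$;
3. each $F_\ell$ maps $\mathcal H\times\{\|o\|\le B\}^H$ into $\mathcal H$, and moves by at most $B\eta$ when each argument moves by at most $\eta$;
4. $f$ is $B$-Lipschitz into total variation distance.

A standard pre-LayerNorm transformer is $B$-bounded with $B$ polynomial in its size, its weight norms and the inverse of its LayerNorm stabilizer. Scores may be as large as $B^2$, so a polylogarithmic $B$ allows a head to put nearly all its weight on one token.

## 3 Length generalization on one step of a Turing Machine

In this section, we say when short examples contain all the local structure of a long one, and state our transfer theorem. We then check its hypothesis for the one-step task of [1].

### 3.1 Local types

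Join two positions of a template if they are at most $M$ apart or hold the same variable. Let $\mathrm{Ball}(i,\rho)$ be the set of positions within distance $\rho$ of $i$ in this graph. Set $r=3^d$.

**Definition 3.1.** An *isomorphism* of two balls is an order-preserving bijection that sends center to center and preserves:

- the constants, and the equalities between variables;
- the truncated gaps $\min(|j-j'|,M+1)$;
- the truncated positions $\min(j,M+1)$.

Two positions have the same *type* if their balls of radius $r$ are isomorphic. A template is *covered* if each of its positions has the type of a position in some member of $\mathcal F$, with response positions matched to response positions.

Deleting positions outside $\mathrm{Ball}(i,r+1)$ does not change the type of $i$. Indeed, every position of $\mathrm{Ball}(i,r)$ keeps the $M$ positions on either side of it and all occurrences of its variable.

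### 3.2 Results

The main difficulty is to show that global heads ignore tokens that are far away in the graph. Up to a small error, a far key is independent of the query. By coverage, a key with the same law appears in the next training example with probability at least $p$. If such keys attracted much attention, each new example would noticeably multiply the softmax denominator. But the logarithm of the denominator has a range of only $O(B^2+\log(Lm))$, so this can happen for few values of $s$. The query also changes with $s$, and we control its total movement by induction over the layers.

**Theorem 3.2 (Transfer).** *Consider any $B$-bounded Hard-ALiBi transformer of depth $d$ with windows at most $M$, and a random packed prefix $P$ as in Section 2. Let $K=(2BL)^{12d}\ln m$. Let $\tau,\tau'$ range over covered templates of at most $T$ tokens.*

*(a) With $i,i'$ ranging over response positions of the same type,*

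$$\mathbb E_P\max\big|\mathrm{err}_P(\tau,i)-\mathrm{err}_P(\tau',i')\big|\le\frac{KT^2}{p^2m}.$$

*(b) If the held-out error is $\varepsilon$, then*

$$\mathbb E_P\max_\tau\ \mathrm{fail}_P(\tau)\le\frac{2T\varepsilon}{p}+\frac{KT^2}{p^2m}.$$

The proof is in Appendix A. Since the maximum is inside the expectation, one prefix can be drawn once and used for all test problems.

In the one-step task of [1, Section 5.3], the prompt contains a uniformly random tape, head position and state. The response contains the transition and the next tape. Fix the tape length, the head position, the state and the cells within distance one of the head. What remains is a template with two rows, in which every other cell is a variable occurring once in each row. Constant strings of bounded length stand before, between and after the rows.

**Corollary 3.3.** *Fix a machine and a depth $d$. Train on this task with tape length uniform in $\{1,\dots,n_1\}$, where $n_1=2(r+1)M+4$. Every response position of a step on $n\ge n_1$ cells has the type of a response position in training. For every $B$-bounded Hard-ALiBi model of depth $d$ with windows at most $M$, the errors at the two positions differ by*

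$$O\big((BM)^{12d+4}\,n^2\ln m\,/\,m\big)$$

*in expectation over the prefix. The implied constant depends only on the machine and $d$.*

*Proof.* Give both copies of cell $c$ the coordinate $c$ modulo $n+1$, and give all other positions coordinate $0$. An edge changes the coordinate by at most $M$. Hence $\mathrm{Ball}(i,r+1)$ meets at most $2(r+1)M+1$ cells. Delete every other variable cell from both rows. The result is a step on at most $n_1$ cells, and $i$ keeps its type. Apply Theorem 3.2(a) with $T=O(n)$, $L=O(M)$ and $1/p=O(M^2)$. ∎

Corollary 3.3 transfers whatever accuracy the model has. It does not say that every token can be predicted in a densely packed context. The start of a row offers no $n$-gram to match, and over several steps an $n$-gram also matches outdated rows. We remove both ambiguities next.

## 4 Tagged Turing Programs

In this section, we give a format in which every run of a machine is covered by runs of constant size.

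### 4.1 Background: Turing Machines

Fix a one-tape machine with states $Q$ and symbols $\Sigma$. It runs on $n\ge1$ cells, so an input is first padded to the space it needs. A head that tries to leave the tape stays in place, and a halted machine changes nothing. A *configuration* is a word of length $n$ over $\Sigma\cup(\Sigma\times Q)$ with at most one letter from $\Sigma\times Q$. Configurations without a head do not change.

Write a run of $t\ge1$ steps as

$$a_0a_1\cdots a_{(t+1)N}=\#\,C_0\,\#\,C_1\cdots\#\,C_t\,\#,\qquad N=n+1.$$

There is a fixed function $\varphi$, with $\varphi(\cdot,\#,\cdot)=\#$, such that $a_{i+N}=\varphi(a_{i-1},a_i,a_{i+1})$ for $i\ge1$.

### 4.2 Tagged Turing Programs: a universal scratchpad

For each $i\ge-N$, let the *tag* $u_i$ be a string of $w$ new variables with values in $\{+1,-1\}$. Replace the symbol $a_i$ by the *record*

$$R_i=a_i\ \ u_{i-N}\ \ u_i\ \ \texttt{;}$$

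A record thus holds a symbol, a *pointer* to the same cell one row earlier, and its own tag. The pointers of the first row point to nothing.

The *tagged Turing Program* $\tau(C_0,t)$ is the concatenation of the records, with prompt $R_0\cdots R_N$. It has $(2w+2)((t+1)N+1)$ tokens, and its vocabulary depends only on the machine. During generation, the model samples the new tags itself.

Set $M=6w+6$, the length of three records, and $n_0=18\cdot3^d+23$. The training distribution is uniform over the templates

$$\mathcal F=\{\tau(C,t):\ |C|\le n_0,\ t\le n_0\}.$$

As in the one-step task of [1], training runs start from arbitrary configurations.

### 4.3 Theory: every accurate model executes long runs

The graph of a tagged program is a grid wound around a cylinder of circumference $N$. A small patch does not reveal the circumference. Its symbols are determined by a few cells a few steps earlier, so the same patch occurs in a short run. Appendix B makes this precise.

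**Theorem 4.1.** *For every Turing Machine and depth $d$, there is a constant $c$ with the following property. Let $w\ge1$ and $m\ge3$. Take any $B$-bounded Hard-ALiBi transformer of depth $d$ with windows at most $6w+6$, and let $\varepsilon$ be its held-out error on the packed distribution above. Then, for a random prefix $P$ and every $T$,*

$$\mathbb E_P\max_{C,t:\ |\tau(C,t)|\le T}\mathrm{fail}_P\big(\tau(C,t)\big)\le c\left(T\varepsilon+(Bw)^{12d}\,\frac{T^2\ln m}{m}\right).$$

Take $w=\Theta(\log m)$, $B=\mathrm{polylog}\,m$ and $\varepsilon\le m^{-1/2}$. The training examples have $O(\log m)$ tokens, and the bound is $o(1)$ up to $T=\sqrt m/\mathrm{polylog}\,m$. The test length is then exponential in the length of the training examples.

The theorem accounts for errors accumulating over many steps, an issue left open in [1]. An outer loop also removes the limit on time. Suppose that, for a given prefix, one step on $n$ cells fails with probability at most $1/3$ from every configuration. Sample each step $O(\log(t/\eta))$ times with new tags and keep the majority configuration. By a Chernoff bound and a union bound, all $t$ steps are correct with probability at least $1-\eta$.

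## 5 The limit of guaranteed length generalization

In this section, we show that models satisfying the hypotheses exist, and that some of them fail just beyond the range of Theorem 4.1.

The failure comes from a birthday effect. Call about one record in $\sqrt m$ a beacon, and give every record one of about $\sqrt m$ names, both according to its tag. A typical beacon is the only beacon with its name, so later records of that name can fetch its tag. When the model reaches the record below the beacon, it counts how many have done so. A large count reveals a long row.

**Theorem 5.1.** *Fix a Turing Machine and a depth $d$. Use the distribution of Section 4.2 with $w=\lceil100\ln m\rceil$, and let $m$ be sufficiently large.*

*(a) If $d\ge2$, some $\mathrm{polylog}(m)$-bounded Hard-ALiBi transformer of depth $d$ with windows at most $6w+6$ has $\varepsilon\le m^{-2}$.*

*(b) If $d\ge3$, some such transformer has $\varepsilon\le m^{-2}$ and yet, from every configuration of $\lceil\sqrt m\ln^2m\rceil$ cells, makes a mistake during the first step with probability $1-o(1)$. The probability is over the prefix, the tags and the sampling.*

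The constructions are in Appendix C. The program in (b) has $\Theta(\sqrt m\log^3m)$ tokens. So for this format and every fixed $d\ge3$, the length guaranteed for all accurate, polylogarithmically bounded models is $m^{1/2\pm o(1)}$.

## 6 Discussion and Limitations

Our results give each ingredient of [1] a role. The scratchpad makes long and short runs locally identical. Hard-ALiBi gives global heads no direct access to distance. Packing hides the remaining indirect evidence of length. Together they turn a held-out error on short examples into a guarantee on long runs, whichever optimizer produced the weights.

There are several limitations. The test problem must follow a packed prefix, and the training context must be more than quadratically longer than the run. The constants grow quickly with depth, and $c$ is doubly exponential in $d$, so the bounds give no numerical prediction for the 12-layer models and 500-token contexts of [1]. We show that a small held-out error is attainable, but we do not show that gradient descent attains it. Finally, Theorem 5.1(b) concerns adversarial weights and one training distribution. Trained models, or other formats, may extrapolate further.

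## References

[1] K. Hou, D. Brandfonbrener, S. Kakade, S. Jelassi, E. Malach. Universal length generalization with Turing Programs. arXiv:2407.03310.

[2] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML 2024.

[3] H. Zhou et al. What algorithms can transformers learn? A study in length generalization. arXiv:2310.16028.

[4] X. Huang et al. A formal framework for understanding length generalization in transformers. arXiv:2410.02140.

[5] Z. Izzo, E. Nichani, J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015.

[6] M. Henry, M. Rizvi-Martel, M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715.

[7] A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238.

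[8] N. Golowich, S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. The role of sparsity for length generalization in transformers. arXiv:2502.16792.

[9] Y. Huang, Z. Wen, A. Singh, Y. Chi, Y. Chen. Transformers provably learn chain-of-thought reasoning with length generalization. arXiv:2511.07378.

[10] H. Jiang, M. Hahn, G. Zetzsche, A. W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038.

[11] O. Kraus, Y. Sarrof, Y. Yao, A. Koller, M. Hahn. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800.

[12] W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR 2024.

[13] W. Hanf. Model-theoretic methods in the study of elementary logic. In *The Theory of Models*, 1965.

[14] G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, H. Maron. From local structures to size generalization in graph neural networks. ICML 2021.

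[15] C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML 2024.

[16] E. Abbe, S. Bengio, A. Lotfi, C. Sandon, O. Saremi. How far can transformers reason? The globality barrier and inductive scratchpad. arXiv:2406.06467.

[17] M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL 2020.

[18] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[19] D. Angluin. Finding patterns common to a set of strings. JCSS 1980.

## A Proof of Theorem 3.2

For $x\ge0$, let $\psi(x)=\min(1,x)$. This function is subadditive, and it satisfies $\psi(x)\le2\ln(1+x)$ and $\psi(cx)\le c\psi(x)$ for $c\ge1$. The map $x\mapsto\psi(e^x)$ is 1-Lipschitz. We use three facts about a head.

**(S1)** If the query state and all visible states move by at most $\eta$, the output moves by at most $5B^3\eta$. Indeed, each score moves by at most $2B^2\eta$, the weight vector by at most $4B^2\eta$ in $\ell_1$, and each value by at most $B\eta$.

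**(S2)** Adding positions whose total unnormalized weight is $x$ times the present total moves the output by at most $2Bx/(1+x)\le2B\psi(x)$.

**(S3)** For fixed keys, the logarithm of the softmax denominator is $B^2$-Lipschitz in the query state.

### A.1 The masked model

Let $Y$ be an instance of $\tau$. Define states $g_i^\ell$ by running the transformer on $PY$ with one change. In layer $\ell$, a global head at position $i$ of $Y$ sees all of $P$, but only those $j\le i$ in $Y$ that lie in $\mathrm{Ball}(i,3^{\ell-1})$. The other $j\le i$ in $Y$ are *far* from $i$. The states of $P$ are unaffected. Let $r_\ell=(3^\ell-1)/2$.

**Lemma A.1.** *Fix $P$. If an isomorphism sends $\mathrm{Ball}(i,r_\ell)$ to $\mathrm{Ball}(i',r_\ell)$, and two instances agree at corresponding positions, then $g_i^\ell=g_{i'}^\ell$.*

*Proof.* The case $\ell=0$ is immediate. For $\ell\ge1$, the state $g_i^\ell$ uses states of $P$ and states $g_j^{\ell-1}$ with $j\in\mathrm{Ball}(i,3^{\ell-1})$. The isomorphism preserves edges, and $r_\ell=3^{\ell-1}+r_{\ell-1}$. It therefore restricts to an isomorphism on $\mathrm{Ball}(j,r_{\ell-1})$ for each such $j$, so these states agree by induction. It also preserves order, truncated gaps and truncated positions, so every head sees corresponding states. ∎

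In particular, given $P$, the state $g_i^\ell$ depends only on the variables in $\mathrm{Ball}(i,r_\ell)$, and its law depends only on the type of $i$.

### A.2 One more example rarely matters

Fix $X_1,\dots,X_m$ and an instance $Y$ of a member of $\mathcal F$. Let $h_j^\ell$ be the states of $P_m$, and let $g_i^\ell(s)$ be the masked states on $P_sY$. For $i\le0$, put $g_i^\ell(s)=h^\ell_{|P_s|+i}$. Let

$$I_\ell=\{i:\ -(d-\ell)M<i\le|Y|\}.$$

For a global head of layer $\ell$ and $i\in I_\ell$, define

$$Z_s(h)=\sum_{j\le|P_s|+\min(i,0)}e^{\langle q(h),k(h_j^{\ell-1})\rangle},\qquad \xi_s=\psi\left(\frac{Z_{s+1}(g_i^{\ell-1}(s))}{Z_s(g_i^{\ell-1}(s))}-1\right).$$

**Lemma A.2.** *Let $\lambda=2+\ln(3Lm)$ and $\Lambda=\lambda(13B^5L)^d$. For every such head and position, $\sum_{s=0}^{m-1}\xi_s\le\Lambda$.*

*Proof.* Put

$$\eta_s^\ell=\max_{i\in I_\ell}\|g_i^\ell(s+1)-g_i^\ell(s)\|,\qquad V_\ell=\sum_{s=0}^{m-1}\eta_s^\ell.$$

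Every $P_s$ ends in $dM$ blanks, so $V_0=0$.

Write $x_s=g_i^{\ell-1}(s)$. Since $\psi(x)\le2\ln(1+x)$,

$$\begin{aligned}\tfrac12\sum_s\xi_s&\le\sum_s\big[\ln Z_{s+1}(x_s)-\ln Z_s(x_s)\big]\\&=\ln Z_m(x_m)-\ln Z_0(x_0)+\sum_s\big[\ln Z_{s+1}(x_s)-\ln Z_{s+1}(x_{s+1})\big].\end{aligned}$$

Each $Z_s$ has between $1$ and $3Lm$ terms, all in $[e^{-B^2},e^{B^2}]$. With (S3), this gives

$$\sum_s\xi_s\le2B^2(\lambda+V_{\ell-1}).\tag{1}$$

Now compare the head outputs at $i\in I_\ell$ for $s$ and $s+1$. A local head sees only positions of $I_{\ell-1}$, so it moves by at most $5B^3\eta_s^{\ell-1}$. For a global head, first add the newly visible positions of $P_m$. Then move the query state and the visible states of $Y$. By (S2) and (S1), the output moves by at most $2B\xi_s+5B^3\eta_s^{\ell-1}$.

Apply $F_\ell$ and sum over $s$. There are at most $2L$ positions in $I_\ell$ and at most $B$ heads, so (1) gives

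$$V_\ell\le5B^4V_{\ell-1}+8B^5L(\lambda+V_{\ell-1}).$$

Hence $\lambda+V_\ell\le\lambda(13B^5L)^\ell$. Substituting this bound into (1) proves the lemma. ∎

Now let the examples, $s$ and $Y$ be random and independent. Let $\alpha(P)$ be the maximum of $\mathbb E[\xi_s\mid P]$ over the templates in $\mathcal F$, their positions $i\ge1$, and all global heads. Since $|\mathcal F|\le1/p$, there are at most $dBL/p$ choices. Each has mean at most $\Lambda/m$ by Lemma A.2. Therefore

$$\mathbb E_P\,\alpha(P)\le\frac{dBL\Lambda}{pm}.\tag{2}$$

### A.3 The masked model is close to the true model

Fix $P$ and write $\alpha=\alpha(P)$. For an instance $Y$ of a covered template $\tau$, let $h_i^\ell$ now denote the true state at position $i$ of $Y$, on input $PY$. Define

$$S_\ell=\sum_{i=1}^{|\tau|}\|h_i^\ell-g_i^\ell\|,\qquad\delta_\ell=\sup_{\tau\text{ covered}}\frac{\mathbb E_Y\,\psi(S_\ell)}{|\tau|^2}.$$

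Note that $\delta_0=0$ and that members of $\mathcal F$ are covered.

**Lemma A.3.** $\delta_d\le(9B^5L^2)^d\,\alpha/p$.

*Proof.* Consider a global head of layer $\ell$. Let $Z(h)$ be the total unnormalized weight of $P$ for the query state $h$. For $j$ far from $i$, set

$$\mu_{ij}=\psi\left(\frac{\exp\langle q(g_i^{\ell-1}),k(g_j^{\ell-1})\rangle}{Z(g_i^{\ell-1})}\right).$$

*Step 1: far pairs have little weight.* We claim that

$$\mathbb E\,\mu_{ij}\le\alpha/p+B^2L^2\delta_{\ell-1}.\tag{3}$$

The balls of radius $r_{\ell-1}$ around $i$ and $j$ share no variable. Otherwise $i$ and $j$ would be within distance $2r_{\ell-1}+1=3^{\ell-1}$. So $g_i^{\ell-1}$ and $g_j^{\ell-1}$ are independent.

By coverage and Lemma A.1, this pair has the law of a pair $(g',g'')$ of masked states at positions of independent instances $Y',Y''$ of some $\tau',\tau''\in\mathcal F$. Each of the two instances is placed directly after $P$.

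Let $h''$ be the true state corresponding to $g''$. Replacing $g''$ by $h''$ changes the expression for $\mu_{ij}$ by at most $\psi(B^2\|h''-g''\|)$. Since $|\tau''|\le L$, this has mean at most $B^2L^2\delta_{\ell-1}$.

With probability at least $p$, independently of $P$ and $Y'$, the next example $X_{s+1}$ is drawn from $\tau''$. On that event we may take it to be $Y''$. By causality, $h''$ is then a state in the new part of $P_{s+1}$. Thus

$$\psi\big(e^{\langle q(g'),k(h'')\rangle}/Z(g')\big)\le\xi_s,$$

where $\xi_s$ refers to this head and to the position of $g'$ in $Y'$. The left side therefore has mean at most $\alpha/p$, which proves (3).

*Step 2: one layer.* Let $e_i=\|h_i^{\ell-1}-g_i^{\ell-1}\|$, and suppose first that $S_{\ell-1}\le1/(3B^2)$. Replacing masked states by true states multiplies the ratio inside $\mu_{ij}$ by at most $\exp(B^2(2e_i+e_j))\le e^{2/3}<2$.

By (S2), removing the far positions from the true head at $i$ then moves its output by at most $4B\sum_{j\text{ far}}\mu_{ij}$. Apply (S1) to the remaining positions and to the local heads, and then apply $F_\ell$. This gives

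$$\|h_i^\ell-g_i^\ell\|\le5B^4\sum_{j\in\mathrm{Ball}(i,3^{\ell-1})}e_j+4B^2\sum_{\text{global heads}}\ \sum_{j\text{ far}}\mu_{ij}.$$

By coverage, these balls have at most $L$ elements. By symmetry of the distance, each $j$ lies in at most $L$ of them. Summing over $i$,

$$\psi(S_\ell)\le5B^4L\,\psi(S_{\ell-1})+4B^2\sum_{\text{global heads}}\ \sum_{\text{far pairs}}\mu_{ij}.$$

This also holds when $S_{\ell-1}>1/(3B^2)$, because the first term on the right then exceeds $1$.

There are at most $B$ heads and $|\tau|^2$ pairs. Taking expectations and using (3),

$$\delta_\ell\le9B^5L^2\delta_{\ell-1}+4B^3\alpha/p.$$

Summing the geometric series proves the lemma. ∎

### A.4 From states to generated text

Put $\Delta=4BL^2\delta_d$. By (2), Lemma A.3, $d\le L$ and $\lambda\le3L\ln m$,

$$\mathbb E_P\,\Delta\le\frac{12B^2L^5(117B^{10}L^3)^d\ln m}{p^2m}\le\frac K{p^2m}.\tag{4}$$

Fix $P$ again. For a response position $i$, let

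$$\zeta_i=\mathrm{TV}(f(h_{i-1}^d),\pi_i),\qquad\tilde\zeta_i=\mathrm{TV}(f(g_{i-1}^d),\pi_i).$$

Then $\sum_i|\zeta_i-\tilde\zeta_i|\le BS_d$, and each term is at most $1$. Hence

$$|\mathrm{err}_P(\tau,i)-\mathbb E\tilde\zeta_i|\le B\delta_d|\tau|^2.\tag{5}$$

The target $\pi_i$ is determined by $\mathrm{Ball}(i,1)$ and its tokens. The state $g_{i-1}^d$ is determined by $\mathrm{Ball}(i,r_d+1)$ and its tokens. Since $r_d+1\le r$, the mean $\mathbb E\tilde\zeta_i$ depends only on the type of $i$. Part (a) now follows from (4) and (5).

For part (b), couple the model's sample with $Y$ one token at a time. While the two agree, use a maximal coupling, so that they disagree at $i$ with conditional probability $\zeta_i$. The event $E_i=\{\sum_{j\le i}\zeta_j\le1\}$ is determined by $Y_{<i}$. Therefore

$$\mathrm{fail}_P(\tau)\le\mathbb E\sum_i\zeta_i\mathbf 1_{E_i}+\Pr\Big[\sum_i\zeta_i>1\Big]\le2\,\mathbb E\,\psi\Big(\sum_i\zeta_i\Big).$$

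Moreover, $\psi(\sum_i\zeta_i)\le\sum_i\tilde\zeta_i+B\psi(S_d)$. Applying (5) to the training counterpart of $i$ gives $\mathbb E\tilde\zeta_i\le\varepsilon(P)/p+B\delta_dL^2$. So every covered $\tau$ of at most $T$ tokens satisfies

$$\mathrm{fail}_P(\tau)\le\frac{2T\varepsilon(P)}p+2B\delta_d(TL^2+T^2)\le\frac{2T\varepsilon(P)}p+\Delta T^2.$$

Take the maximum over $\tau$ and apply (4). ∎

## B Proof of Theorem 4.1

Here $p=1/|\mathcal F|$ depends only on the machine and $d$, and we may take $L=(2w+2)((n_0+1)^2+1)\ge dM$. By Theorem 3.2(b), it suffices to show that every tagged program is covered.

Fix a token in record $i=y_0N+x_0$, where $0\le x_0<N$. Let $\rho=3r+3$. The *box* consists of the indices $i+x+yN$ with $|x|,|y|\le\rho$. The *picture* is the array, indexed by $(x,y)$, that gives $a_{i+x+yN}$ or says that this record does not exist.

An edge changes the record index by at most $3$ or by exactly $N$. So the ball of radius $r+1$ around our token lies in the box. The token is in the response exactly when record $i-1-N$ exists, which the picture also shows.

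**Shortening the run.** Let $y_1=\max(0,y_0-\rho-1)$ and $y_2=\min(t,y_0+\rho+1)$. Keep only the records from $y_1N$ to $(y_2+1)N$. Up to renaming variables, they form $\tau(C_{y_1},y_2-y_1)$, with $1\le y_2-y_1\le2\rho+2$.

All existing records of the box are kept. So the token keeps its type, and it stays in the prompt or in the response. After renumbering, we may assume $t\le2\rho+2\le n_0$.

**Shortening the tape.** Let $\kappa=3\rho+2$, so that $n_0=2\kappa+1$. If $N\le2\kappa+2$, the program is already in $\mathcal F$.

Otherwise, regard each row $\#C_y$ as a cyclic word with $\#$ in column $0$. The rows evolve by applying $\varphi$ around the cycle. From the first row, delete every nonzero column at cyclic distance more than $\kappa$ from $x_0$. This leaves a word $\#C'$ of length $N'\in\{2\kappa+1,2\kappa+2\}$ with at most one head. Hence $\tau(C',t)\in\mathcal F$.

Let $i'$ be the record of this program in row $y_0$ and in the column that came from $x_0$. Information travels one column per step, and $\kappa-t\ge\rho$. So the columns within distance $\rho$ of $x_0$ carry the same symbols in both runs. A walk of at most $\rho$ columns from $x_0$ also crosses a row boundary at the same moment in both runs. Thus $i$ and $i'$ have the same picture.

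It remains to check that the picture determines the ball. Both $N$ and $N'$ are at least $2\rho+4$. Consequently, in both boxes:

- distinct pairs $(x,y)$ give distinct records, ordered first by $y$ and then by $x$;
- records with different $y$ differ in index by at least $4$, so their tokens are more than $M$ apart;
- two records share variables exactly when they have the same $x$ and consecutive $y$.

Finally, a token of the ball of radius $r$ has $|x|\le\rho-3$. The picture shows which of the three preceding records exist, and this determines its truncated position. Matching tokens with the same $(x,y)$ and the same offset in their record is therefore an isomorphism of the two balls. ∎

## C Proof of Theorem 5.1

We take $\mathcal H$ to be a cube $[-1,1]^D$ and the maps $q,k,v$ to be affine. Each $F_\ell$ is a clipped ReLU network of bounded depth. All sizes and weights are polynomial in $w$, so $B=\mathrm{polylog}\,m$. Unused layers are the identity.

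Such networks evaluate bounded-depth Boolean circuits exactly. They also multiply $x\in[-1,1]$ by a bit $b$ exactly, as $\mathrm{ReLU}(x+b-1)-\mathrm{ReLU}(-x+b-1)$.

Every context below has $O(m)$ records and $O(m\log m)$ tokens. Keys and values of global heads are zero except at the final tokens of records.

### C.1 An accurate model

Layer 1 has uniform heads with windows $1,\dots,M$, which average one-hot token vectors. If $o_j$ is the output for window $j$, then $jo_j-(j-1)o_{j-1}$ is the $j$-th most recent token. Near the start of the context this formula returns blanks, since the context begins with at least $M$ of them.

From these tokens, $F_1$ computes the offset within the current record and the fields of the last complete record. At the end of a record, it also computes the fields of the two preceding records and the value of $\varphi$ on the three symbols. Fields outside the current example are set to zero.

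Layer 2 has one global head. If $i\ge N$ is the last complete record, the query is $w\,u_{i-N}$. At the end of record $j$, the key is $u_{j-2}$. The value consists of $u_{j-1}$ and the one-hot vector of $\varphi(a_{j-2},a_{j-1},a_j)$.

All tags in the context are distinct, except with probability $O(m^22^{-w})$. When they are, record $j=i-N+2\le i$ has score $w^2$, and every other position has score at most $w^2-2w$. The head then returns $a_{i+1}$ and the next pointer $u_{i+1-N}$, up to $m^{-100}$ in each coordinate.

Using the offset, $F_2$ forms a vector within $1/4$, in each coordinate, of the indicator of the correct next token. Inside a new tag, it forms exactly the indicator of $\{+1,-1\}$. The readout is the softmax of $w$ times this vector. Each error is then $O(e^{-w/2})$, so $\varepsilon\le m^{-2}$ for large $m$. This proves (a).

### C.2 An accurate model that detects long rows

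Let $b=\lceil\log_2(\sqrt m\ln m)\rceil$, so that $2b\le w$. A record is a *beacon* if its own tag begins with $b$ plus signs. The *name* of any record is the next $b$ signs of its tag.

Add a second head to layer 2. Its query is $w$ times the vector made of $b$ plus signs followed by the current record's name. The key of a record is the first $2b$ signs of its tag, and the value is its whole tag. At the end of record $j$, let $z_j=u_j$ if $j$ is a beacon, and let $z_j$ be the output of this head otherwise. In both cases $z_j\in[-1,1]^w$.

Layer 3 has one head. At the end of record $i$, its query is $w\,u_{i-N}$. Record $j$ has key $z_j$, and value $1$ if it is a beacon and $0$ otherwise. Call the output $\theta_i$, and let $\gamma=1/(n_0+3)$.

The model raises an *alarm* at the end of record $i$ if the pointer begins with $b$ plus signs and $\theta_i\le\gamma/2$. It then replaces its output vector by the indicator of $\square$. If $\theta_i\ge\gamma$, or the pointer has another form, or the position is not the end of a record, the output of Appendix C.1 is unchanged. We interpolate piecewise linearly in between.

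**The held-out error stays small.** If record $j$ precedes the first occurrence of a tag $u$, then $z_j$ is independent of $u$. Hoeffding's inequality gives $\Pr[\langle z_j,u\rangle>w/2]\le e^{-w/8}$. With probability $1-O(m^{-10})$, this event occurs for no such pair in the training context.

Suppose that this holds, that $i\ge N$, and that record $i-N$ is a beacon. It has score $w^2$ in layer 3. The $N\le n_0+1$ later records have scores at most $w^2$, and all other positions have scores at most $w^2/2$. So

$$\theta_i\ge\frac1{n_0+2+o(1)}\ge\gamma,$$

and no response prediction changes. The added error is $O(Lm^{-10})$, so $\varepsilon\le m^{-2}$ still holds.

**Long rows raise an alarm.** Let $n=\lceil\sqrt m\ln^2m\rceil$, and consider a true instance of $\tau(C,1)$ after $P$. Since $N2^{-b}\ge(\ln m)/2$, one of the records $0,\dots,N-1$ is a beacon with probability $1-o(1)$. Let $j$ be the first. The tags of later records remain independent and uniform. With probability $1-o(1)$, both of the following hold.

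1. No other beacon in the context up to record $j+N$ has the name of $j$. The expected number of such beacons is $O(m2^{-2b})=o(1)$.
2. At least $8/\gamma$ of the records $j+1,\dots,j+N$ have the name of $j$. Their number is binomial, with mean $N2^{-b}\to\infty$.

Each record in item 2 fetches $u_j$ in layer 2, up to $m^{-100}$ per coordinate. At the end of record $j+N$, its layer-3 weight is therefore at least half the weight of $j$, and its value is $0$. Every other beacon has a different tag, and hence score at most $w^2-2w$. Thus

$$\theta_{j+N}\le\frac{1+o(1)}{4/\gamma}\le\frac\gamma2.$$

The model raises an alarm and gives probability $o(1)$ to the next token. That token belongs to the response, since $N<j+N+1\le2N$.

Finally, we pass from true instances to the model's own samples. Along any valid response, the model gives equal probability to the two signs inside a new tag, so each has probability at most $1/2$. No valid response is therefore more likely under the model than under the true law. A valid response with an alarm has its probability further multiplied by $o(1)$. These responses have true probability $1-o(1)$, so the model produces a valid response with probability $o(1)$. This proves (b). ∎
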